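# Minimax rates for Fisher–Rao causal effects from noisy, discretely sampled trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often each subject must be measured in order to estimate a causal effect on the amplitude of a functional outcome. Each of $n$ subjects has a trajectory of Hölder smoothness $\beta>2$ with nondegenerate extrema, recorded with Gaussian noise at $T$ grid points. The timing and the number of peaks may vary between subjects. The target is the elastic Fisher–Rao distance between the Fréchet centers of the two potential outcomes. Under quadratic growth of the Fréchet risk, its minimax rate is

$$n^{-1/2}+T^{-\beta\min(\alpha,\,\beta-1)/(2\beta+1)}$$

up to logarithms. The exponent $\alpha$ describes how rarely a subject has two nearly optimal ways of matching its peaks to the center, and we show that $\alpha=1$ always holds. For $\alpha>\beta-1$, root-$n$ estimation is possible if and only if

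$$T\gtrsim n^{(2\beta+1)/(2\beta(\beta-1))}(\log n)^{-(\beta+2)/(\beta-1)}.$$

When matchings are unambiguous, we obtain the minimax risk up to constants for all $n$ and $T$. The estimator uses a multiscale deconvolution kernel. For $\alpha>1$ it is asymptotically normal above the threshold.

## 1 Introduction

### 1.1 Background

When subjects respond to a treatment at different times, pointwise averaging flattens the features that their trajectories share. The elastic Fisher–Rao distance avoids this by comparing curves up to time warping (Srivastava et al., 2011). Raykov et al. (2025) proposed the distance between the Fréchet means of the potential outcomes as a causal estimand in this geometry. Kurisu et al. (2024) study related effects in geodesic spaces, and Chabassier et al. (2026) study phase-centered elastic effects.

In practice, trajectories are recorded on a grid and with error. The consistency theorem of Raykov et al. (2025) refines the grid first and increases the sample size afterwards. Their revised version treats centers in a compact class of amplitudes. Under quadratic growth of the risk, it gives an upper bound that involves the square root of the curve reconstruction error. It does not determine which pairs $(n,T)$ permit root-$n$ inference.

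For the pointwise mean on a common grid, Cai and Yuan (2011) showed that the rate is $n^{-1/2}+T^{-\beta}$. Chang and Hu (2026) find the same transition for manifold-valued trajectories. With phase variation, Bigot and Gendre (2013) give minimax results for random shifts of a common pattern. Kneip and Gasser (1992) and Chakraborty and Panaretos (2021) give upper bounds for procedures that smooth each curve and then register it. We know of no earlier minimax theory for elastic centers observed with noise.

We show that there are two obstructions beyond sampling error.

1. The location of an individual peak can be found only to within roughly $\delta=T^{-(\beta-1)/(2\beta+1)}$ (cf. Müller, 1985). An oscillation of wavelength $\delta$ and height $\delta^\beta$ can be synchronized with every subject's peak without being detected in the pooled data.
2. A subject near the cut locus of the center has two competing peak matchings, and the noise hides which one is optimal.

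Our estimator shows that these two obstructions account for the whole rate.

The construction uses several known ideas. Deconvolution kernels come from Stefanski and Carroll (1990). Unbiased estimation of a smooth approximation to a kink, and moment matching for lower bounds, come from Lepski et al. (1999). Our truncation across scales resembles that of Robins et al. (2008). Debiasing by Taylor expansion is studied by Zhou et al. (2021) and Chang and Kuchibhotla (2026). The margin condition is modeled on Mammen and Tsybakov (1999).

### 1.2 Illustration

Consider daily symptom profiles with smoothness $\beta=4$. The number of readings per subject needed for root-$n$ accuracy depends strongly on the target.

| Target | Readings per subject |
|---|---|
| Pointwise mean (Cai and Yuan, 2011) | $n^{1/8}$ |
| Fisher–Rao effect, unambiguous peak matching | $n^{3/8}(\log n)^{-2}$ |
| Fisher–Rao effect, no condition on matching | $n^{9/8}$, up to logarithms |

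The last case already arises when most patients have a morning and an evening peak, while a few have a single peak that could be either.

Section 2 gives the causal model, and Section 3 states the results. Section 4 constructs the estimators, and Section 5 discusses limitations. The appendices prove the lower bounds.

## 2 Causal Inference Preliminaries

Each subject has covariates $V$, a treatment $X\in\{0,1\}$ and potential trajectories $Y^{(0)},Y^{(1)}:[0,1]\to\mathbb R$. The realized trajectory is $Y=Y^{(X)}$. Subjects are independent and identically distributed. Fix a small $\eta>0$.

**Assumption 1 (Ignorability and positivity).** $Y^{(x)}\perp X\mid V$, and the propensity $\pi_x(V)=P(X=x\mid V)$ is known and at least $\eta$, for $x=0,1$.

**Assumption 2 (Measurement).** For $i\le n$ we observe $X_i$, $V_i$ and

$$Z_{ij}=Y_i(j/T)+\sigma\xi_{ij},\qquad j=1,\dots,T.$$

Here $\sigma>0$ is known, and the $\xi_{ij}$ are independent standard normal variables, independent of everything else.

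The weight $\omega_x=\mathbf 1\{X=x\}/\pi_x(V)$ is bounded and satisfies $E[\omega_xg(Y)]=Eg(Y^{(x)})$. The same identity holds when $g$ also depends on the noise. Taking the propensity to be known isolates the cost of measurement, and it only strengthens the lower bounds.

## 3 Fisher–Rao Effects with Noisy Outcomes

### 3.1 Notation and setup

Fix $\beta>2$ and $B,\kappa>0$. Let $\mathcal F$ consist of the functions $f$ that have at least one critical point and satisfy

$$\|f\|_{C^\beta}\le B,\qquad |f'|+|f''|\ge\kappa\ \text{ on }[0,1],\qquad |f'(0)|,|f'(1)|\ge\kappa .$$

Here $C^\beta$ means that the derivative of order $\bar\beta=\lceil\beta\rceil-1$ is $(\beta-\bar\beta)$-Hölder. We assume throughout that $Y^{(x)}\in\mathcal F$. Write $0<\tau_1<\dots<\tau_{k-1}<1$ for the critical points of $f$, and put

$$v(f)=\big(f(0),f(\tau_1),\dots,f(\tau_{k-1}),f(1)\big).$$

The square-root slope function of an absolutely continuous $f$ is $q_f=\operatorname{sgn}(f')\sqrt{|f'|}$. Let $\Gamma$ be the group of absolutely continuous increasing bijections of $[0,1]$ with $\gamma'>0$ almost everywhere. Define

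$$S(f,g)=\sup_{\gamma\in\Gamma}\langle q_f,q_{g\circ\gamma}\rangle,\qquad d^2(f,g)=\|q_f\|^2+\|q_g\|^2-2S(f,g).$$

An *amplitude* is a class of functions at distance zero from each other. Warps that pause are limits of elements of $\Gamma$ and do not change the amplitude (Bruveris, 2016, Sections 4–5).

The amplitude of a function with $k$ alternating monotone pieces is therefore described by its *sign pattern* and by the vector $a\in(0,\infty)^k$ of square roots of its absolute increments. We identify the amplitude with $a$, so that $\|q_f\|=|a(f)|$, where $|\cdot|$ is the Euclidean norm. The set $\mathcal F$ is compact in $C^2$. Hence $k$ is bounded on $\mathcal F$, and the coordinates of $a(f)$ are bounded away from $0$ and $\infty$.

Let $\mathcal K$ be the set of amplitudes with at most $K$ pieces and coordinates in $[\eta,1/\eta]$. The causal Fréchet risk is $R_x(m)=Ed^2(m,Y^{(x)})$.

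**Assumption 3 (Center).** For $x=0,1$ there is $\mu_x\in\mathcal K$, with coordinates in $[2\eta,1/(2\eta)]$, such that

$$R_x(m)-R_x(\mu_x)\ge\eta\,d^2(m,\mu_x)\qquad\text{for all }m\in\mathcal K. \tag{1}$$

The target is $\varphi^{dATE}=d(\mu_1,\mu_0)$. The laws used in our lower bounds satisfy (1) for *all* amplitudes $m$. The results are therefore unchanged if $\mu_x$ is required to be the unrestricted Fréchet mean.

Positive constants $c,C$ may depend on the model parameters, but not on $n$ or $T$.

### 3.2 Peak matchings

Let $s=(s_1,\dots,s_l)$ be an alternating sequence of signs. An *$s$-partition* cuts a piecewise monotone amplitude into $l$ consecutive blocks, where block $j$ contains a piece of sign $s_j$. For $j<l$, the cut after block $j$ is at a peak if $s_j=+$ and at a trough if $s_j=-$. The pieces of sign $s_j$ in block $j$ are called *matched*.

A *matching* $M$ of $m$ and $a$ consists of a sequence $s$ and an $s$-partition of each. Let $I_j$ and $I'_j$ be the sets of matched pieces in their $j$th blocks, and define

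$$S_M(m,a)=\sum_j|m_{I_j}|\,|a_{I'_j}|.$$

This function is smooth, and it is convex in $m$. Part (a) of the next lemma is a scalar form of exact piecewise linear matching (Lahiri et al., 2015).

**Lemma 1.**

(a) $S(m,a)=\max_MS_M(m,a)$, where an empty maximum is $0$.

(b) If $d(m,a)$ is smaller than every coordinate of $m$ and $a$, then their sign patterns agree and $d(m,a)=|m-a|$.

(c) Distinct matchings have distinct gradients $\nabla_mS_M(m,a)$.

*Proof.* (a) Given $M$, traverse the matched pieces of corresponding blocks at proportional speeds. Pause one curve whenever the other traverses an unmatched piece. This gives $S\ge S_M$.

Conversely, fix a warp and split $[0,1]$ into finitely many intervals on which both curves are monotone. Discard the intervals on which their signs differ, since these contribute at most zero. Group the others into maximal runs of equal sign. Between an increasing run and the next decreasing run, each curve has a peak. In the reverse case, each has a trough. Cutting at these points defines a matching $M$, and Cauchy–Schwarz on each run bounds the inner product by $S_M$.

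(b) We have

$$|m|^2+|a|^2-2S_M=\sum_j\big(|m_{I_j}|-|a_{I'_j}|\big)^2+\sum_{\text{unmatched}}m_i^2+\sum_{\text{unmatched}}a_i^2. \tag{2}$$

Only the piece-by-piece matching of equal sign patterns leaves nothing unmatched.

(c) Coordinate $i$ of the gradient is $m_i|a_{I'_j}|/|m_{I_j}|$ for $i\in I_j$, and it is zero if $i$ is unmatched. The support of the gradient determines $s$ and the $I_j$. Its values then determine the norms $|a_{I'_j}|$. Every cut is at the right end of the last matched piece of a block, and moving it later strictly increases that block's norm. So the cuts are determined one after another. ∎

Let $\mathrm{gap}_x(f)$ be the largest value of $S_M(\mu_x,a(f))$ minus the second largest, counted with multiplicity. It is infinite if there is only one matching.

**Lemma 2 (Automatic margin).** Under Assumption 3, $P\{\mathrm{gap}_x(Y^{(x)})\le t\}\le Ct$ for all $t>0$.

*Proof.* Drop the index $x$. Let $G$ be the difference between the gradients at $\mu$ of the two best matchings. By Lemma 1(c) and compactness, $\max_i|G_i|\ge c$. For $0<r\le\eta$, convexity of the $S_M$ gives

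$$S(\mu+re_i,a)+S(\mu-re_i,a)-2S(\mu,a)\ge(r|G_i|-\mathrm{gap})_+ .$$

Since $R(\mu+re_i)+R(\mu-re_i)\ge2R(\mu)$, the left side has expectation at most $r^2$. Summing over $i$ gives $E(cr-\mathrm{gap})_+\le Kr^2$. For small $t$, take $r=2t/c$. For other $t$ the claim is trivial. ∎

This is a quantitative analog of the fact that the cut locus of a Fréchet mean carries no mass (Le and Barden, 2014).

**Assumption 4 (Margin of order $\alpha$).** $P\{\mathrm{gap}_x(Y^{(x)})\le t\}\le(t/\eta)^\alpha$ for $0<t<\eta$ and $x=0,1$. For $\alpha=\infty$, this means that the gap is at least $\eta$ almost surely.

Let $\mathcal P_1$ be the set of laws satisfying Assumptions 1–3. For $1<\alpha\le\infty$, let $\mathcal P_\alpha$ consist of those that also satisfy Assumption 4.

### 3.3 Minimax rates

Put

$$L=\min\{\log(en),T\},\qquad \delta_{n,T}=\frac1L\Big(\frac LT\Big)^{\frac{\beta-1}{2\beta+1}},\qquad \epsilon_T=\Big(\frac{\log T}{T}\Big)^{\frac{\beta}{2\beta+1}}.$$

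Note that $\delta_{n,T}\ge1/T$.

**Theorem 1 (Fisher–Rao effect).** Let $K\ge4$, let $B$ be large enough, and let $\kappa,\eta$ be small enough. For $1\le\alpha\le\infty$, write

$$\mathcal R_\alpha=\inf_{\hat\varphi}\sup_{\mathcal P_\alpha}E|\hat\varphi-\varphi^{dATE}|.$$

For all $n,T\ge1$,

$$c\Big\{n^{-1/2}+\delta_{n,T}^\beta+\frac{T^{-\alpha\beta/(2\beta+1)}}{(\log en)^{\alpha+\beta}}\Big\}\le\mathcal R_\alpha\le C\big\{n^{-1/2}+\delta_{n,T}^\beta+\epsilon_T^\alpha\big\}.$$

The third terms are omitted when $\alpha=\infty$. The same bounds hold for estimating $\mu_x$ under the loss $d$.

*Proof.* See Section 4.4 and Appendix B. ∎

Comparing each term with $n^{-1/2}$ gives the sampling thresholds.

**Corollary 1.** If $\alpha>\beta-1$, then $\mathcal R_\alpha=O(n^{-1/2})$ if and only if

$$T\gtrsim n^{\frac{2\beta+1}{2\beta(\beta-1)}}(\log n)^{-\frac{\beta+2}{\beta-1}}.$$

If $1\le\alpha\le\beta-1$, the threshold is $n^{(2\beta+1)/(2\alpha\beta)}$ up to powers of $\log n$.

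The term $\delta_{n,T}^\beta$ cannot be avoided by changing to another smooth summary of amplitude. Call $\Phi(f)=G(v(f))$ a *smooth amplitude functional* if $G$ is $C^\infty$ on the open convex set of vectors with each given sign pattern. Total variation and the height of the first peak above baseline are typical examples.

**Theorem 2 (Smooth amplitude effects).** Suppose that $G$ has, at some point, a nonzero partial derivative with respect to an interior extreme value. Let $B$ be large enough and $\kappa$ small enough. Under Assumptions 1–2, the minimax absolute error for $E\Phi(Y^{(1)})-E\Phi(Y^{(0)})$ is of exact order $n^{-1/2}+\delta_{n,T}^\beta$, for all $n,T\ge1$.

*Proof.* See Section 4.3 and Appendix A. ∎

**Remark 1 (Smoothing alone is not enough).** Apply a linear smoother that reproduces quadratics to $f(t)=-(t-\frac12)^2$, and let $\zeta$ be its error. By Cauchy–Schwarz, reproduction of linear functions forces $\zeta(\frac12+u)-\zeta(\frac12)$ to have standard deviation at least $\sigma u/\sqrt T$. Taking $u=T^{-1/2}$, the maximum of the fitted curve has bias at least

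$$E\big(\zeta(\tfrac12+u)-\zeta(\tfrac12)-u^2\big)_+\ge c/T.$$

Averaging fitted peak heights therefore needs $T\gtrsim\sqrt n$ at every smoothness. The threshold exponent in Theorem 2 tends to zero as $\beta\to\infty$.

## 4 Kernel-based Estimation of Amplitude Effects

For bounded $T$, the claimed upper bounds are at least a positive constant and hold trivially. We therefore assume that $T$ is large. In Sections 4.1–4.3, $Z$ is the data vector of one subject with a fixed trajectory $f\in\mathcal F$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

### 4.1 Smoothers

Let $b_*=C_0/T$ with $C_0$ large. For $b_*\le b\le1$, cover $[0,1]$ with boundedly overlapping intervals of length comparable to $b$. On each interval, fit a polynomial of degree $\bar\beta$ by least squares. Join the fits by a smooth partition of unity at scale $b$, and call the result $Q_bZ$.

The operator $Q_b$ reproduces polynomials of degree $\bar\beta$. Its weights at $t$ vanish at distance more than $Cb$ from $t$, and their $j$th derivatives are $O(T^{-1}b^{-j-1})$. Taylor expansion at $t$ gives, for $j\le\bar\beta$,

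$$\|(Q_bf-f)^{(j)}\|_\infty\le Cb^{\beta-j},\qquad \operatorname{Var}(Q_bZ)^{(j)}(t)\le \frac{C}{Tb^{2j+1}}. \tag{3}$$

It also gives $\|(Q_bf)^{(\bar\beta+1)}\|_\infty\le Cb^{\beta-\bar\beta-1}$. Using this bound for increments shorter than $b$, and (3) for longer ones, we obtain $\|Q_bf\|_{C^\beta}\le C$.

Fix $\Delta>0$, depending only on $\mathcal F$, with the following property. For every critical point $\tau$ of every $f\in\mathcal F$, the interval $[\tau-2\Delta,\tau+2\Delta]$ lies in $[0,1]$, and $|f''|\ge\kappa/2$ on it.

### 4.2 A nearly unbiased estimator of one extreme value

For a tuning parameter $1\le A\le c_0T$, with $c_0$ small, put

$$h=(A/T)^{1/(2\beta+1)},\qquad\delta=h^{\beta-1}/A.$$

Since $T\delta=h^{-\beta-2}$, we have $b_*\le\delta\le h$.

**Lemma 3.** For every interval $[t_0,t_1]\subset[0,1]$ there is a statistic $\hat v$ with the following properties, uniformly over $f\in\mathcal F$ and $A$.

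(a) $|E\hat v|\le C$ and $\|\hat v\|_2\le e^{CA}T^2$.

(b) If the interval has length $2\Delta$ and its midpoint is within $\Delta/2$ of a peak $\tau$ of $f$, then

$$|E\hat v-f(\tau)|\le C\delta^\beta,\qquad\|\hat v-f(\tau)\|_2\le e^{CA}h.$$

The starting point is the identity $f(\tau)=f(t_0)+\int_{t_0}^{t_1}(f')_+$. We smooth the positive part at scale $\delta$ and deconvolve the noise. Doing this at all resolutions would give a very large variance. We therefore attach a factor $z^\ell$ to resolution level $\ell$ and truncate the resulting power series in $z$.

*Proof.* **Step 1: the kernel.** Let $\hat H$ be a smooth even real function, supported in $[-1,1]$ and equal to $1$ near $0$. For complex $w$ and $\Sigma$, define

$$H_\Sigma(w)=\frac1{2\pi}\int\hat H(y)e^{iyw+\Sigma y^2/2}\,dy,\qquad \rho_\Sigma(w)=\int_0^\infty uH_\Sigma(w-u)\,du.$$

Four integrations by parts give

$$|H_\Sigma(w)|\le Ce^{|\Sigma|+|\operatorname{Im}w|}(1+|w|)^{-4}.$$

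Fourier inversion gives $\int_{\mathbb R}uH_\Sigma(w-u)\,du=w$. Hence

$$\big|\rho_\Sigma(w)-w\mathbf 1\{\operatorname{Re}w>0\}\big|\le Ce^{|\Sigma|+|\operatorname{Im}w|}(1+|\operatorname{Re}w|)^{-2}.$$

Write $w=x+\zeta$ with $x$ real. We have $1+|x|\le(1+|\zeta|)(1+|\operatorname{Re}w|)$. Also, the indicators of $x>0$ and $\operatorname{Re}w>0$ differ only if $|x|\le|\zeta|$. It follows that

$$\big|\rho_\Sigma(x+\zeta)-(x+\zeta)\mathbf 1\{x>0\}\big|\le \frac{Ce^{|\Sigma|+2|\zeta|}}{(1+|x|)^{2}}. \tag{4}$$

Let $\mathcal N$ be a complex linear combination of centered jointly Gaussian variables, and let $\Sigma=E\mathcal N^2$, without conjugation. Then $Ee^{iy\mathcal N}=e^{-\Sigma y^2/2}$, so

$$E\rho_\Sigma(w+\mathcal N)=\rho_0(w). \tag{5}$$

**Step 2: the estimator.** Let $b_\ell=\max(2^{-\ell}h,b_*)$. Put $D_0=Q_h$ and $D_\ell=Q_{b_\ell}-Q_{b_{\ell-1}}$ for $\ell\ge1$. Only finitely many $D_\ell$ are nonzero. For complex $z$, define

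$$U_z=\sum_{\ell\ge0}z^\ell D_\ell Z,\qquad g_z=EU_z,\qquad\Sigma_z(t)=\delta^{-2}E\{U_z'(t)-g_z'(t)\}^2,$$

where primes denote derivatives in $t$. The function $\Sigma_z$ is known. Also $g_0=Q_hf$ and $g_1=Q_{b_*}f$. Set

$$\hat F(z)=U_z(t_0)+\delta\int_{t_0}^{t_1}\rho_{\Sigma_z(t)}\big(U_z'(t)/\delta\big)\,dt.$$

This is an entire function of $z$, real on the real axis. By (5), its expectation is

$$F(z)=g_z(t_0)+\delta\int_{t_0}^{t_1}\rho_0\big(g_z'(t)/\delta\big)\,dt.$$

Let $\mathcal T_N$ denote the sum of the Taylor coefficients at $0$ of orders $0,\dots,N$. The estimator is

$$\hat v=\mathcal T_N\hat F,$$

with $N$ chosen in Step 3. Cauchy's formula gives $E\hat v=\mathcal T_NF$.

**Step 3: bounds on two circles.** By (3) and the identity $1/(Th^3)=A\delta^2$,

$$|(D_\ell f)'|\le CA\delta\,2^{-\ell(\beta-1)}\quad(\ell\ge1),\qquad \operatorname{sd}\,(D_\ell Z)'(t)\le C\sqrt A\,\delta\,2^{3\ell/2}\quad(\ell\ge0).$$

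Put $r_\beta=2^{\beta-3/2}>1$. For $|z|\le r_\beta$ we have $|g_z'-g_0'|\le CA\delta$. For $|z|=1/4$, the Gaussian variable $(U_z'-g_z')/\delta$ has second absolute moment at most $CA$. On that circle, therefore,

$$|\Sigma_z|\le CA,\qquad E\exp\big(4|U_z'-g_0'|/\delta\big)\le e^{CA}.$$

Apply (4) with $x=g_0'(t)/\delta$. For any interval, this gives

$$|F(z)|\le e^{CA}\quad(|z|=r_\beta),\qquad\|\hat F(z)\|_2\le e^{CA}\quad(|z|=1/4). \tag{6}$$

In case (b), for small $c_0$, both $g_0''$ and $g_1''$ are at most $-\kappa/4$ on $[t_0,t_1]$. Both $g_0'$ and $g_1'$ are at least $c$ at $t_0$ and at most $-c$ at $t_1$. Let $\tilde\tau$ be the zero of $g_0'$. A change of variables gives $\int_{t_0}^{t_1}(1+|g_0'|/\delta)^{-2}\le C\delta$. The linear term in (4) integrates exactly over $[t_0,\tilde\tau]$, so

$$\begin{aligned}|F(z)-g_z(\tilde\tau)|&\le\delta^2e^{CA}&&(|z|=r_\beta),\\ \|\hat F(z)-U_z(\tilde\tau)\|_2&\le\delta^2e^{CA}&&(|z|=1/4).\end{aligned} \tag{7}$$

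Take $C_1\ge\beta$ larger than the constants in (6) and (7). Let $N$ be the least integer such that

$$r_\beta^N\ge e^{C_1A}\delta^{-(\beta-2)}.$$

Using $\delta\le h^{\beta-1}$ for the left inequality, we get

$$h/\delta=Ah^{-(\beta-2)}\le2^N\le e^{CA}\delta^{-(\beta-2)/(\beta-3/2)}\le e^{CA}/\delta. \tag{8}$$

In particular, $b_N\le\delta$.

For any interval, $|F(1)|\le C$ by (4). Cauchy's estimates and (6) give $|\mathcal T_NF-F(1)|\le C$ and $\|\hat v\|_2\le e^{CA}4^N$. Together with (8) and $\delta\ge1/T$, this proves (a).

**Step 4: bias.** By (7), Cauchy's estimates and (3),

$$|\mathcal T_NF-F(1)|\le|Q_{b_N}f(\tilde\tau)-Q_{b_*}f(\tilde\tau)|+C\delta^2e^{C_1A}r_\beta^{-N}\le C\delta^\beta.$$

Let $\Lambda(u)=\int_{t_0}^{t_1}(g_1'-u)_+$. Then

$$F(1)=g_1(t_0)+\int H_0(u)\Lambda(\delta u)\,du.$$

The function $\Lambda$ is Lipschitz. On a fixed neighborhood of $0$, $\Lambda'(u)=t_0-(g_1')^{-1}(u)$, so $\Lambda$ has bounded $C^\beta$ norm there. Thus $\Lambda(u)$ differs from its Taylor polynomial of degree $\bar\beta$ at $0$ by at most $C|u|^\beta$, for all real $u$.

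The Schwartz function $H_0$ has integral one, and all its higher moments vanish. Therefore

$$F(1)=g_1(t_0)+\Lambda(0)+O(\delta^\beta)=\max_{[t_0,t_1]}g_1+O(\delta^\beta)=f(\tau)+O(\delta^\beta).$$

**Step 5: variance.** By (7) and (8),

$$\|\hat v-Q_{b_N}Z(\tilde\tau)\|_2\le e^{CA}\delta^24^N\le e^{CA}\delta^{1/(\beta-3/2)}\le e^{CA}h.$$

The point $\tilde\tau$ is deterministic, so

$$\operatorname{Var}Q_{b_N}Z(\tilde\tau)\le C2^N/(Th)\le e^{CA}h^{\beta+1}.$$

With Step 4, this proves (b). ∎

### 4.3 Pseudo-outcomes

**Proposition 1.** Fix finitely many smooth amplitude functionals $\Phi$. From $Z$ and auxiliary randomness, one can construct a pilot $f^0\in\mathcal F$ and statistics $W_\Phi$ with the following properties, uniformly over $f\in\mathcal F$.

(a) There is an event $\mathcal G$, determined by $f^0$ and $f$, with $P(\mathcal G^c)\le T^{-\beta}$. On $\mathcal G$, the sign patterns of $f^0$ and $f$ agree and $|a(f^0)-a(f)|\le C\epsilon_T$.

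(b) $|E(W_\Phi\mid f^0)-\Phi(f)|\le C\delta_{n,T}^\beta+C\mathbf 1_{\mathcal G^c}$.

(c) $E\{W_\Phi-\Phi(f)\}^2\le C\big(T^{-1/(2\beta+1)}+nT^{-2\beta}\big)$.

*Proof.* Let $J=\lceil3\beta\rceil$. Draw independent vectors $\zeta_0,\dots,\zeta_J\sim N(0,(J+1)\sigma^2I)$, with average $\bar\zeta$. The vectors $Z^{(l)}=Z+\zeta_l-\bar\zeta$ are independent observations of $f$ with noise variance $(J+1)\sigma^2$.

Take $b=(\log T/T)^{1/(2\beta+1)}$. Choose $f^0$ in a fixed countable dense subset of $\mathcal F$ so as to minimize $\|f^0-Q_bZ^{(0)}\|_\infty$ to within $1/T$. By (3) and a Gaussian union bound over the local polynomial coefficients, the event

$$\mathcal G=\{\|f^0-f\|_\infty\le C\epsilon_T\}$$

fails with probability at most $T^{-4J-1}$ when $C$ is large.

The uniform and $C^2$ topologies agree on the compact set $\mathcal F$. On $\mathcal G$, for large $T$, the sign patterns therefore agree and corresponding critical points differ by at most $\Delta/2$. Corresponding extreme values are then extrema over a common interval, so they differ by at most $C\epsilon_T$. This proves (a).

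For $1\le l\le J$, form an estimate $\hat v^{(l)}$ of $v(f)$ from $Z^{(l)}$ as follows. At the endpoints, use $Q_\delta Z^{(l)}$. At each critical point of $f^0$, apply Lemma 3 on the interval of half-width $\Delta$ centered there, changing signs for a trough. With $v^0=v(f^0)$, put

$$W_\Phi=\sum_{j=0}^J\frac1{j!}\nabla^jG(v^0)\big[\hat v^{(1)}-v^0,\dots,\hat v^{(j)}-v^0\big].$$

Given $f^0$, the factors are independent and have a common mean. So $E(W_\Phi\mid f^0)$ is the Taylor polynomial of $G$ at $v^0$, evaluated at $E(\hat v^{(1)}\mid f^0)$. It is bounded by Lemma 3(a). On $\mathcal G$ it equals $\Phi(f)+O(\delta^\beta+\epsilon_T^{J+1})$, and $\epsilon_T^{J+1}\le T^{-\beta}\le\delta^\beta$.

On $\mathcal G$, each factor has conditional $L^2$ norm at most $e^{CA}h$, because $\epsilon_T\le h$. On $\mathcal G^c$, its norm is at most $e^{CA}T^2$. Since $1/T\le h^2$, we obtain

$$E\{W_\Phi-\Phi(f)\}^2\le e^{C_2A}h^2.$$

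Choose $A=\max(1,c_1L)$ with $c_1$ small. Then $\delta\asymp\delta_{n,T}$, which gives (b). If $n\le T^{4\beta}$, then $e^{C_2A}h^2\le CT^{-1/(2\beta+1)}$. Otherwise $e^{C_2A}h^2\le Cn^{1/2}\le CnT^{-2\beta}$. This gives (c). ∎

The estimator $n^{-1}\sum_i(\omega_{1,i}-\omega_{0,i})W_{\Phi,i}$ has bias $O(\delta_{n,T}^\beta)$ and variance $O(n^{-1}+T^{-2\beta})$. This proves the upper bound in Theorem 2.

**Remark 2 (Other causal weights).** Proposition 1 holds conditionally on each trajectory. Let $w_i$ be any weights determined by the treatments and covariates, such as the kernel ridge weights of Singh et al. (2024) for continuous doses. Replacing $\Phi(Y_i)$ by $W_{\Phi,i}$ changes $\sum_iw_i\Phi(Y_i)$, in conditional $L^2$ norm, by at most

$$C\delta_{n,T}^\beta\sum_i|w_i|+C\Big\{\big(T^{-1/(2\beta+1)}+nT^{-2\beta}\big)\sum_iw_i^2\Big\}^{1/2}.$$

### 4.4 Estimating the centers

Fix an arm and drop the index $x$. We may assume $n\ge2$. Write

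$$S_M(m,a)=\sum_I|m_I|\,\Phi_{M,I}(a),$$

where $I$ runs over sets of pieces of $m$. Here $\Phi_{M,I}(a)=|a_{I'_j}|$ if $I=I_j$, and it is zero otherwise. We extend $\Phi_{M,I}$ by zero to curves with other sign patterns. This gives finitely many smooth amplitude functionals, with pseudo-outcomes $W_{M,I}$.

**Algorithm 1.**

1. On the first half of the sample, let $\mu^0$ minimize $\sum_i\omega_id^2(m,f_i^0)$ over $m\in\mathcal K$.
2. On the second half, let $M_i$ be an optimal matching of $\mu^0$ and $a(f_i^0)$. Let $\hat\theta_I$ be the average of $\omega_iW_{M_i,I,i}$ over this half.
3. Let $\hat\mu$ minimize $|m|^2-2\sum_I\hat\theta_I|m_I|$ over those $m\in\mathcal K$ that have the sign pattern of $\mu^0$.

*Proof of the upper bound in Theorem 1.* **Step 1: the preliminary center.** Let $R^0(m)=E[\omega\,d^2(m,f^0)]$ and $r=d(m,\mu)$. We claim that, on $\mathcal K$,

$$|R^0(m)-R^0(\mu)-R(m)+R(\mu)|\le C\epsilon_T(r+\epsilon_T). \tag{9}$$

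The event $\mathcal G^c$ contributes at most $CT^{-\beta}\le C\epsilon_T^2$. On $\mathcal G$, the corresponding difference of four squared distances is at most $C\epsilon_T$. This proves (9) for $r\ge\eta$.

For $r<\eta$, Lemma 1(b) gives $r=|m-\mu|$. If the gap exceeds $C(r+\epsilon_T)$, one matching is optimal in all four terms, and smoothness bounds the difference by $Cr\epsilon_T$. By Lemma 2, the remaining event has probability at most $C(r+\epsilon_T)$. This proves (9).

By (1) and (9), $R^0(m)-R^0(\mu)\ge\eta r^2/2$ whenever $r\ge C_3\epsilon_T$. By Hoeffding's inequality, the centered empirical risk has sub-Gaussian increments of scale $Cd(m,m')/\sqrt n$. The set $\mathcal K$ is a finite union of Euclidean boxes. Dudley's entropy bound therefore shows that the largest increment from $\mu$ over $d(m,\mu)\le r$ has $L^2$ norm at most $Cr/\sqrt n$. Chebyshev's inequality on dyadic shells gives

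$$P\{d(\mu^0,\mu)>t\}\le C/(nt^2)\qquad(t\ge C_3\epsilon_T).$$

Thus $\Xi=(d(\mu^0,\mu)-C_3\epsilon_T)_+$ satisfies $E\Xi\le Cn^{-1/2}$.

The event $d(\mu^0,\mu)\ge\eta$ has probability $O(1/n)$, and the loss is bounded. We may therefore condition on a first half for which $d(\mu^0,\mu)<\eta$. Then $\mu^0$ has the sign pattern of $\mu$.

**Step 2: freezing the matchings.** Let $M^*$ be the optimal matching of $\mu$ and $a(Y^{(x)})$. It is almost surely unique by Lemma 2. Put

$$\theta_I=E\Phi_{M^*,I}\big(a(Y^{(x)})\big),\qquad R^*(m)=|m|^2-2\sum_I\theta_I|m_I|.$$

We have $S\ge S_{M^*}$, with equality at $\mu$. So for $m\in\mathcal K$ with the sign pattern of $\mu$,

$$R^*(m)-R^*(\mu)\ge R(m)-R(\mu)\ge c|m-\mu|^2. \tag{10}$$

The definition of $\hat\mu$ gives $R^*(\hat\mu)-R^*(\mu)\le C|\hat\theta-\theta|\,|\hat\mu-\mu|$. Hence $|\hat\mu-\mu|\le C|\hat\theta-\theta|$.

**Step 3: the coefficients.** On $\mathcal G$, we have $M_i=M_i^*$ unless the subject's gap is at most $C(\epsilon_T+\Xi)$. By Lemma 2 or Assumption 4, the conditional probability of a wrong matching is at most

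$$T^{-\beta}+C\min\{1,(\epsilon_T+\Xi)^\alpha\}\le C\big(T^{-\beta}+\epsilon_T^\alpha+\Xi^{\min(\alpha,2)}\big). \tag{11}$$

For $\alpha=\infty$, the right side is valid without $\epsilon_T^\alpha$, because a wrong matching on $\mathcal G$ requires $\Xi\ge c$.

Given the first half, $M_i$ depends on subject $i$ only through its pilot. Proposition 1(b) therefore bounds the conditional bias of $\hat\theta$ by $C\delta_{n,T}^\beta$ plus a multiple of (11). Proposition 1(c) bounds its conditional variance by $C(n^{-1}+T^{-2\beta})$. Since $\Xi$ is bounded, averaging over the first half gives

$$Ed(\hat\mu,\mu)\le C\big(n^{-1/2}+\delta_{n,T}^\beta+\epsilon_T^\alpha\big).$$

The triangle inequality gives the same bound for $\hat\varphi=d(\hat\mu_1,\hat\mu_0)$. ∎

### 4.5 Asymptotic normality

For inference, exchange the roles of the two halves and average the two vectors $\hat\theta$ before the last step of Algorithm 1. The two preliminary sign patterns agree with probability tending to one.

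**Corollary 2.** Fix a law in $\mathcal P_\alpha$ with $\alpha>1$. Let $T$ grow with $n$ so that $\delta_{n,T}^\beta+\epsilon_T^\alpha=o(n^{-1/2})$. Let $\mathsf H_x$ be the Hessian of $R_x^*$ at $\mu_x$. Then

$$\sqrt n(\hat\mu_x-\mu_x)=\frac2{\sqrt n}\sum_{i=1}^n\mathsf H_x^{-1}\big\{\omega_{x,i}\nabla_mS(\mu_x,a(Y_i))-\mu_x\big\}+o_P(1).$$

If $\mu_1\ne\mu_0$ and they have a unique optimal matching, then $\sqrt n(\hat\varphi-\varphi^{dATE})$ has a centered Gaussian limit. If $\mu_1=\mu_0$, then $n\hat\varphi^2$ converges in law to the squared norm of a centered Gaussian vector.

*Proof.* Condition on the other half of the sample, and consider the differences

$$\omega_i\big\{W_{M_i,I,i}-\Phi_{M_i^*,I}(a(Y_i))\big\}.$$

By (11) and Proposition 1, they have mean $o_P(n^{-1/2})$ and variance $o_P(1)$. So $\hat\theta$ differs by $o_P(n^{-1/2})$ from the weighted average computed with the true curves and matchings.

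By (10), $\mathsf H_x$ is positive definite. Apply the implicit function theorem to the first-order condition $m=\sum_I\theta_I\nabla|m_I|$ to obtain the expansion. The remaining claims follow from the central limit theorem, the delta method and Lemma 1. ∎

## 5 Discussion

The sampling density needed for a Fisher–Rao causal effect depends on smoothness and on the ambiguity of peak matching. When ambiguity is rare and the trajectories are smooth, root-$n$ inference needs far fewer readings per subject than there are subjects. Under quadratic growth alone it needs more readings than subjects, however smooth the trajectories are.

One quantitative gap remains. The upper and lower bounds on the matching term differ by logarithmic factors. The analysis also assumes nondegenerate extrema, a center with finitely many pieces, known smoothness, and Gaussian noise of known variance. We have not studied adaptation or the finite-sample behavior of Algorithm 1, whose first step is a nonconvex minimization.

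## Appendix A. Oscillations synchronized with a peak

In all lower bounds, the potential outcomes are independent of $(X,V)$ and the control trajectory is fixed. We use Le Cam's two-point bound: if the laws of the whole sample under two hypotheses are within $1/2$ in total variation, then the minimax absolute error is at least a quarter of the difference between the targets.

In both appendices, $h=(L/T)^{1/(2\beta+1)}$. The function $\chi\ge0$ is a fixed smooth cutoff, equal to $1$ near $0$ and with sufficiently small support.

**Lemma 4.** Let $f_0$ be smooth, satisfy the inequalities defining $\mathcal F$ strictly, and be quadratic near a critical point $\tau$. For every sufficiently small $c_*>0$ and all $n,T$, there are random curves $Y^+,Y^-\in\mathcal F$, within $Cc_*$ of $f_0$ in $C^\beta$, such that:

- the vectors $v(Y^+)$ and $v(Y^-)$ differ only in the coordinate corresponding to $\tau$;
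- in that coordinate, $v(Y^+)$ is larger by at least $c\delta_{n,T}^\beta$, where $c>0$ depends on $c_*$;
- the two laws of $n$ independent data vectors are within $1/2$ in total variation.

*Proof.* By symmetry, suppose that $f_0(t)=f_0(\tau)-\lambda(t-\tau)^2/2$ near $\tau$, with $\lambda>0$. For $|\vartheta|\le1$, put

$$f_\vartheta(t)=f_0(t)+c_*\vartheta h^{\beta-1}(t-\tau)\,\chi\Big(\frac{t-\tau}h\Big).$$

The perturbation has $C^\beta$ norm $O(c_*)$. It moves the peak to $\tau_\vartheta=\tau+c_*\vartheta h^{\beta-1}/\lambda$.

*Case $L=\log(en)$.* Let $\Omega=9L\lambda/(c_*h^{\beta-1})\ge1$, and define

$$Y^\pm(t)=f_\vartheta(t)\pm c_*\Omega^{-\beta}\chi(t-\tau)\cos\{\Omega(t-\tau_\vartheta)\}.$$

The added term also has $C^\beta$ norm $O(c_*)$. Both curves have their peak at $\tau_\vartheta$, and the heights differ by $2c_*\Omega^{-\beta}\asymp\delta_{n,T}^\beta$.

Draw $\vartheta\sim N(0,1/(8L))$, and replace it by $0$ if $|\vartheta|>1$. This replacement has probability at most $2e^{-4L}$, and we ignore it for the moment.

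On the grid, $f_\vartheta=f_0+\vartheta\mathbf g$, where $|\mathbf g|^2\le Cc_*^2Th^{2\beta+1}\le\sigma^2L$. Put

$$\Theta^+=9L\vartheta,\qquad\Theta^-=9L\vartheta+\pi\pmod{2\pi}.$$

The data vector is a function of $(\vartheta\mathbf g+\sigma\xi,\Theta^\pm)$, and the function is the same under both hypotheses.

Given $\vartheta\mathbf g+\sigma\xi$, the variable $\vartheta$ is Gaussian with precision $8L+|\mathbf g|^2/\sigma^2\le9L$. So $\Theta^\pm$ is conditionally a wrapped normal variable with variance parameter at least $9L$. By its Fourier series, its total variation distance from the uniform law is at most

$$\sum_{j\ge1}e^{-9Lj^2/2}\le2e^{-4L}.$$

Including the truncation, the one-subject laws differ by at most $8e^{-4L}$. The $n$-subject laws therefore differ by at most $8ne^{-4L}<1/2$.

*Case $L=T$.* Now $h=1$ and $\delta_{n,T}=1/T$. The point $\tau_\vartheta$ ranges over a fixed interval. We can therefore choose a deterministic $\vartheta$ with $\sin^2(\pi T\tau_\vartheta)\ge c$. Take

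$$Y^-=f_\vartheta,\qquad Y^+=f_\vartheta+c_*T^{-\beta}\chi(t-\tau)\sin^2(\pi Tt).$$

These curves agree on the grid, and their peak heights differ by at least $cT^{-\beta}$. ∎

*Proof of the lower bound in Theorem 2.* Choose $f_0$ as in Lemma 4 so that, at $v(f_0)$, the derivative of $G$ in the coordinate of $\tau$ is nonzero. This is possible for large $B$ and small $\kappa$. The derivative keeps its sign and stays bounded away from zero nearby. Lemma 4 then gives the term $\delta_{n,T}^\beta$.

For the term $n^{-1/2}$, let $Y^{(1)}$ equal $f_0+c_*\chi(\cdot-\tau)$ with probability $1/2\pm c/\sqrt n$, and $f_0$ otherwise. For small $c$, Pinsker's inequality bounds the total variation by $1/2$. ∎

## Appendix B. Lower bounds for the Fisher–Rao effect

Let $\mathbf 1=(1,1,1,1)$ have sign pattern $(+,-,+,-)$. Fix a smooth curve $f_0$ with this amplitude that satisfies the conditions of Lemma 4 at its first peak. Give the control arm the fixed amplitude $\mu_0=\mathbf 1-e_1/10$. Since $\mu_0$ is fixed, lower bounds for $\varphi^{dATE}$ also apply to $\mu_1$, and by symmetry to $\mu_0$.

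### B.1 Unambiguous matching

Suppose that $a=a(Y^{(1)})$ lies in a small ball around $\mathbf 1$, and put $\mu=Ea$. We verify (1) for all amplitudes by extending geodesics, as in Ahidar-Coutrix et al. (2020).

Let $a^+=2a-\mu$, and let $\tilde a^+$ be an independent copy. Lemma 1(b) gives $S(a^+,\tilde a^+)=\langle a^+,\tilde a^+\rangle$. For any measurable choice of square-root slope functions $q^+$ representing $a^+$, it follows that

$$\|Eq^+\|^2\le ES(a^+,\tilde a^+)=|\mu|^2.$$

Let $m$ be any amplitude, with square-root slope function $q$. Choose $q^+$ nearly optimally aligned with $q$, using a countable dense set of warps. This gives

$$ES(m,a^+)\le\|q\|\,|\mu|\le\tfrac12\big(\|q\|^2+|\mu|^2\big).$$

The function $a\mapsto S(m,a)$ is a supremum of linear functions, so $2S(m,a)\le S(m,\mu)+S(m,a^+)$. Consequently

$$R_1(m)-R_1(\mu)=\|q\|^2+|\mu|^2-2ES(m,a)\ge\tfrac12d^2(m,\mu).$$

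By (2), the gap is at least $1/4$. The control arm is checked in the same way. These laws therefore belong to every $\mathcal P_\alpha$, and $\varphi^{dATE}=|Ea-\mu_0|$.

Now use the two constructions of Appendix A. Raising the first peak by $u$ raises $a_1$ and $a_2$ by $(1/2+O(c_*))u$ each, and leaves $a_3$ and $a_4$ unchanged. The gradient of $|\cdot-\mu_0|$ is $e_1+O(c_*)$ in the region concerned. We conclude that

$$\mathcal R_\alpha\ge c\big(n^{-1/2}+\delta_{n,T}^\beta\big).$$

### B.2 Ambiguous matching

Let $\alpha<\infty$. If $T<\log(en)$, the third term of the lower bound is at most $T^{-\beta}=\delta_{n,T}^\beta$. We may therefore assume $L=\log(en)$.

**Step 1: two indistinguishable laws.** Fix a smooth single-peak curve $f_1$ with amplitude $(1,1)$ that satisfies the inequalities defining $\mathcal F$ strictly. For $|u|\le3c_*h^\beta$, the curve

$$f_1(t)-u\,\chi\big((1-t)/h\big)$$

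lies in $\mathcal F$ and has amplitude $y_u=(1,\sqrt{1+u})$.

Let $D$ be an odd integer in $[4L,4L+2]$, and put $u_0=c_*h^\beta/L$. Define $\nu^+$ and $\nu^-$ as the laws of $u=(j-D/2)u_0$, where $j$ is binomial$(D,1/2)$ conditioned to be even or odd, respectively. Then $u_0/2\le|u|\le3c_*h^\beta$. The formula for alternating partial sums of binomial coefficients gives

$$|\nu^+(u>0)-\nu^-(u>0)|=2^{1-D}\binom{D-1}{(D-1)/2}\ge\frac c{\sqrt L}. \tag{12}$$

Let $\mathbf g$ be the vector of grid values of $\chi((1-t)/h)$, so that $|\mathbf g|^2\le CTh$. The difference between the two data densities is, up to sign, $2^{1-D}$ times a $D$th finite difference of a Gaussian density with step $u_0\mathbf g$. The $D$th derivative of the standard normal density has $L^1$ norm at most $\sqrt{D!}$. For small $c_*$, the total variation distance is therefore at most

$$\big(u_0|\mathbf g|\sqrt D/\sigma\big)^D\le(Cc_*)^D\le e^{-4L}.$$

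Put $p=c_2u_0^\alpha$. Let $Y^{(1)}$ equal $f_0$ with probability $1-p$. With probability $p$, let it be the single-peak curve with $u\sim\nu^\pm$. The two laws of the sample are within $ne^{-4L}<1/2$ in total variation.

**Step 2: the local minimizer.** For a four-piece amplitude $m$ near $\mathbf 1$, the single peak is matched to the first or the second peak of $m$. By Lemma 1, $S(m,y_u)=\max(S_1,S_2)$, where

$$S_1=m_1+\sqrt{1+u}\,\sqrt{m_2^2+m_4^2},\qquad S_2=\sqrt{m_1^2+m_3^2}+\sqrt{1+u}\;m_4.$$

The remaining matchings are worse by a constant. At $m=\mathbf 1$,

$$S_1-S_2=(\sqrt2-1)(\sqrt{1+u}-1).$$

Choose $c_3$ small. On the ball $|m-\mathbf 1|\le c_3u_0$, the optimal matching is determined by the sign of $u$, and the gap is at least $c_3u_0$.

On this ball, $R_1$ is smooth with Hessian $2I+O(p)$, and its gradient at $\mathbf 1$ is $O(p)$. Recall that $p\le c_2u_0$, and choose $c_2$ much smaller than $c_3^\alpha$. Then the minimizer over the ball is interior and satisfies

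$$\mu=\mathbf 1+p\big\{E_\nu\nabla_mS(\mathbf 1,y_u)-\mathbf 1\big\}+O(p^2). \tag{13}$$

Moreover, $R_1(m)-R_1(\mu)\ge|m-\mu|^2/2$ on the ball. For $t<\eta$,

$$P(\mathrm{gap}\le t)\le p\,\mathbf 1\{t\ge c_3u_0\}\le t^\alpha,$$

which is the required margin condition.

**Step 3: growth over all amplitudes.** Let $m$ be an arbitrary amplitude, and put $r=d(m,\mathbf 1)$. If $r>c_3u_0$, the triangle inequality gives

$$R_1(m)-R_1(\mu)\ge R_1(m)-R_1(\mathbf 1)\ge(1-p)r^2-Cpr\ge r^2/2\ge d^2(m,\mu)/8.$$

Suppose now that $r\le c_3u_0$. Split the domain of $m$ into four consecutive intervals. Let $w_j^2$ be the variation of $m$ on interval $j$ in the direction of the $j$th piece of $\mathbf 1$. Let $\gamma^2$ be all the remaining variation. Choose the split that maximizes $\langle w,\mathbf 1\rangle$.

Cauchy–Schwarz gives $S(m,\mathbf 1)\le\langle w,\mathbf 1\rangle$, so $|w-\mathbf 1|^2+\gamma^2\le r^2$. Setting the square-root slope to zero on the remaining variation produces the amplitude $w$. Hence $d(m,w)\le\gamma$.

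Consider any alignment of $y_u$ with $m$. If its peak falls in the first two intervals, Cauchy–Schwarz bounds the inner product by

$$\sqrt{w_1^2+\gamma^2}+\sqrt{1+u}\,\sqrt{w_2^2+w_4^2+\gamma^2}\le S_1(w,y_u)+C\gamma^2.$$

If it falls in the last two intervals, the corresponding bound is $S_2(w,y_u)+C\gamma^2$. The total variation of $m$ is $|w|^2+\gamma^2$, so

$$R_1(m)\ge R_1(w)+(1-Cp)\gamma^2.$$

With Step 2, this gives

$$R_1(m)-R_1(\mu)\ge\tfrac12\big(|w-\mu|^2+\gamma^2\big)\ge\tfrac14d^2(m,\mu).$$

Both laws therefore belong to $\mathcal P_\alpha$, and their centers are the unique unrestricted Fréchet means.

**Step 4: separation.** By (13), $\varphi^{dATE}=1/10+\langle\mu-\mathbf 1,e_1\rangle+O(p^2)$. The first coordinate of $\nabla_mS(\mathbf 1,y_u)$ is $1$ for $u>0$ and $1/\sqrt2$ for $u<0$. By (12), the two effects differ by at least $cp/\sqrt L-Cp^2$. Since $p\le c_2/L$ and $c_2$ is small, this is at least

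$$c\,u_0^\alpha L^{-1/2}\ge c\,T^{-\alpha\beta/(2\beta+1)}(\log en)^{-\alpha-\beta}.$$

Together with Appendix B.1, this proves the lower bound in Theorem 1. ∎
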